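# Bayes meets Markov at the Meta Level: the Exact Cost of Learning the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much worse is a learner that estimates its prior from $T$ earlier tasks than one that is told the best prior? We answer this question for the true risk, with both learners using the same $n$ observations of the new task. For $M$ candidate priors, the square or logarithmic loss, and label noise of level at least $\delta$, the minimax cost is of order
$$\frac{\log M}{T}\,\min\Big\{1,\ \frac{\log^{3/2}T}{\sqrt{\delta n}}\Big\}$$
when $\log_2 M\le\sqrt T$ and $\delta n$ exceeds a constant. It is thus neither $1/T$ nor $1/(nT)$. The upper bound is a PAC-Bayes oracle inequality with leading constant one. It covers arbitrary within-task algorithms and requires no model to be correct. The lower bound already holds for exact posteriors in a well-specified model with binary labels. The main tool is a dimension-free inequality: one more noisy label increases the divergence between two exchangeable laws by a fraction of at most about $n^{-1/2}$.

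**Keywords:** meta-learning, fast rates, PAC-Bayes bounds, sharp oracle inequalities, minimax lower bounds, cross-validation.

## 1. Introduction

The performance of a Bayesian or Gibbs learner depends on its prior, and meta-learning proposes to estimate this prior from earlier tasks (Baxter, 1997; Pentina and Lampert, 2014; Amit and Meir, 2018). The natural measure of success is the *cost of learning the prior*: the risk of the meta-learner on a new task, minus the risk that the best prior attains with the same observations.

The literature suggests two values for this cost. Riou, Alquier and Chérief-Abdellatif (2023) showed that the free energy of the Gibbs algorithm always satisfies Bernstein's condition as a function of the prior, and obtained a meta-level term of order $1/T$. Their benchmark, however, is a multiple of an upper bound on the excess risk of the best prior, and the resulting gap need not vanish as $T$ grows. Information-theoretic analyses (Baxter, 1997; Jeon et al., 2024) give a term of order $1/(nT)$, but for the risk averaged over all sample sizes up to $n$.

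For the cost itself, the best general bound we know is $(\log M)/T$, obtained by validating each candidate on one held-out observation per task. We show that this bound is optimal when noiseless labels are allowed. With noisy labels it improves by a factor $\sqrt n/\log^{3/2}T$, and by no more.

## 2. Approach and Contributions

For the logarithmic loss, the risk of a Bayesian learner is the increment of its expected free energy between $n$ and $n+1$ observations. Free energies are learned at rate $1/T$, so the problem is to bound an increment by the function itself. With label noise, deleting one label can be simulated by slightly increasing the noise, and expectations are analytic in the noise level. Markov's inequality for the derivative of a polynomial then bounds the increment. The Chebyshev polynomials, which are extremal for that inequality, give the matching lower bound.

**Overview of the paper:**

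- Section 3 sets up the problem and treats a single task. Matching the best of $M$ algorithms trained on the full sample costs $(\log M)/\sqrt n$.
- Section 4 contains the inequality on increments, the oracle inequality and the lower bound.
- Section 5 treats discrete, Gaussian and mixture priors. It also shows that for the 0–1 loss the cost can be of order $1/\sqrt T$, even when every task satisfies Bernstein's condition.
- Section 6 discusses earlier work.

## 3. Problem Definition and Notations

Let $\mathcal X$ and $\mathcal Y$ be finite sets, and put $N=n+1$. The letters $c,C$ denote positive universal constants, whose values may change. In particular, they do not depend on $|\mathcal X|$ or $|\mathcal Y|$.

A task is a distribution $P$ on $\mathcal X\times\mathcal Y$, and an environment is a distribution $\mathcal P$ on tasks. The tasks $P_1,\dots,P_{T+1}$ are independent draws from $\mathcal P$, and the sample $S_t$ consists of $N$ independent pairs from $P_t$. Given a sample $S=((X_i,Y_i))_{i\le N}$, we write $D$ for $S$ without its last label. Thus $D$ consists of $n$ labelled observations and a query $X_N$.

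Predictions lie in a compact convex subset $\mathcal A$ of a Euclidean space, and the loss $\ell(y,a)$ is continuous and convex in $a$. A within-task algorithm is any map $f:D\mapsto f(D)\in\mathcal A$. We are given a measurable family $(f_\pi)_{\pi\in\mathcal M}$ of such algorithms, with meta-risks
$$\mathcal E(\pi)=\mathbb E\,\ell\big(Y_{T+1,N},f_\pi(D_{T+1})\big).$$
A meta-learner is a map $\hat f(S_1,\dots,S_T,D_{T+1})\in\mathcal A$, and $\mathcal E(\hat f)$ is defined in the same way. Its **cost** is $\mathcal E(\hat f)-\inf_{\pi\in\mathcal M}\mathcal E(\pi)$.

In the main example, $\pi$ is a prior on predictors $\varphi_\theta:\mathcal X\to\mathcal A$, $\theta\in\Theta$, and $f_\pi$ is the Gibbs predictor
$$f_\pi(D)=\mathbb E_{\theta\sim\rho(\pi,\alpha)}[\varphi_\theta(X_N)],\qquad \rho(\pi,\alpha)(d\theta)\propto e^{-\alpha\sum_{i\le n}\ell(Y_i,\varphi_\theta(X_i))}\pi(d\theta).\tag{1}$$
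By convexity, our upper bounds remain true if $\mathcal E(\pi)$ denotes the risk of a random draw from $\rho(\pi,\alpha)$, as in Riou et al. (2023).

### 3.1 Assumptions on the noise and on the loss

**Assumption 1 (label noise).** There are $\delta\in(0,1/2]$ and a distribution $\nu$ on $\mathcal Y$ such that almost every task satisfies $P(y\mid x)\ge\delta\nu(y)$ for all $x,y$.

For binary labels we take $\mathcal Y=\{-1,1\}$ and $\nu$ uniform. The assumption then says that $P(1\mid x)\in[\delta/2,1-\delta/2]$. The input distributions are arbitrary and may vary from task to task.

**Assumption 2 (exp-concavity).** There is $\eta>0$ such that $a\mapsto e^{-\eta\ell(y,a)}$ is concave for every $y$.

This holds for the square loss on $[-1,1]$ with $\eta=1/8$. When $\nu$ has full support, it holds with $\eta=1$ for the logarithmic loss on the distributions $a\ge\delta\nu$.

Let $W$ be an auxiliary random variable, possibly constant. We call a law $Q$ of $(W,S)$ **noisy exchangeable** if it can be generated in two steps. First, draw $(W,S)$ from a law that is invariant under permutations of the $N$ pairs. Second, replace each label, independently with probability $\delta$, by a fresh draw from $\nu$. Under Assumption 1, the law of a sample has this form.

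Let $K\sim\mathrm{Bin}(N,\delta)$ be the number of replaced labels, let $\mu=\delta N$ be its mean, and let $Q^k$ be the law of $(W,S)$ given $K=k$. Let $\mathsf R$ be the Markov kernel that redraws $Y_N$ from $\nu$ and then permutes the pairs uniformly at random. This kernel does not read $Y_N$.

**Lemma 1.** *Let $Q$ be noisy exchangeable.*

*(i) The image of $Q$ under $\mathsf R$ is $\mathbb E[(K/\mu)\,Q^K]$.*

*(ii) For $z\ge0$, the law $\mathbb E[e^{zK}Q^K]/\mathbb E[e^{zK}]$ is the image of $Q$ under a Markov kernel that does not depend on $Q$.*

**Proof.** After $\mathsf R$, the number of replaced labels is $1+\mathrm{Bin}(n,\delta)$, which equals $k$ with probability $(k/\mu)\Pr(K=k)$. Given this number, the replaced positions are uniform. By exchangeability they are independent of the permuted first-step sample. This proves (i). The tilt in (ii) turns $\mathrm{Bin}(N,\delta)$ into $\mathrm{Bin}(N,\delta')$ for some $\delta'\ge\delta$. It is realized by redrawing each label again with probability $(\delta'-\delta)/(1-\delta)$. ∎

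### 3.2 Learning in Isolation

Take $T=0$ and $M$ algorithms $f_1,\dots,f_M$. The usual guarantees for cross-validation compare with candidates trained on fewer than $n$ observations. The following procedure competes with candidates trained on all of them.

Put $J=\lceil\sqrt\mu\rceil+1$ and draw $H$ uniformly from $\{0,\dots,J-1\}$. Generate $S^{(1)},\dots,S^{(H)}$ by applying $\mathsf R$ repeatedly to $S^{(0)}=S$, which requires only $D$. Starting from uniform weights, process $S^{(H)},\dots,S^{(1)}$ in this order. Processing a sample $(D',y')$ means the update
$$w(j)\leftarrow\Big(1-\frac1J\Big)\frac{w(j)e^{-\eta\ell(y',f_j(D'))}}{\sum_iw(i)e^{-\eta\ell(y',f_i(D'))}}+\frac1{JM}.$$
Finally, predict $\sum_jw(j)f_j(D)$.

**Proposition 2.** *(a) Under Assumptions 1 and 2, the cost of this procedure is at most $\dfrac{2\log(JM)+2}{\eta\sqrt{\delta N}}$.*

*(b) Consider binary labels, the square loss, $\delta=1/2$ and $n\ge C$. For every $M\ge2$, there are a set $\mathcal X$ and $M$ algorithms such that every learner has cost at least $c\min\{1,(\log M)/\sqrt n\}$ in some environment satisfying Assumption 1.*

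The proof is in Appendix B. Theorem 4 below removes the term $\log J$, so the order in (b) is exact.

## 4. Main Results

### 4.1 The information in one more label

Proposition 2(a) uses only that $\mathsf R$ moves $Q$ by $O(\mu^{-1/2})$ in total variation. This additive error does not decrease with $T$. Meta-learning requires a multiplicative bound.

**Theorem 3.** *There is a universal constant $C_1\ge1$ with the following property. Let $Q,Q'$ be noisy exchangeable with $\Phi=\mathrm{KL}(Q\Vert Q')<\infty$, and let $\Phi^-$ be the divergence between the corresponding laws of $(W,D)$. Put $g=\log(dQ/dQ')$, and suppose that $\mathbb E_{Q^k}[g_+]\le\Gamma$ for all $k$. Then, for every $\lambda\ge1$,*
$$\Phi-\Phi^-\le\min\Big\{1,\frac{C_1\lambda^{3/2}}{\sqrt{\delta N}}\Big\}\Big(\Phi+(1+\Gamma)e^{-\lambda}\Big).$$

**Proof.** Write $\bar\Phi=\Phi+(1+\Gamma)e^{-\lambda}$ and $\kappa=\sqrt{\lambda/\mu}$. Since $\Phi-\Phi^-\le\Phi$, it suffices to prove $\Phi-\Phi^-\le C\lambda\kappa\bar\Phi$, and we may assume $\kappa\le1/4$. Put $V=\kappa(K-\mu)-3\lambda$. By formula (A.2) of Appendix A,
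$$\mathbb E\,e^{zV}\le e^{\lambda(z^2-3z)}\qquad(-4\le z\le4).\tag{2}$$

Let $r=dQ/dQ'$. Split $r-1=b+u$, where $b=\min(r-1,1)\in[-1,1]$ and $u=(r-2)_+$. For all $r\ge0$,
$$b^2+r|\log r-b|+u+u\log(2+u)\le C\,(r\log r-r+1).\tag{3}$$
Indeed, the ratio of the two sides is continuous away from $r=1$, and it is bounded near $1$ and near infinity. The right-hand side of (3) has mean $C\Phi$ under $Q'$.

*Step 1: reduction to a covariance.* Let $\tilde Q,\tilde Q'$ be the images of $Q,Q'$ under $\mathsf R$. Data processing and (A.1) give
$$\Phi^-\ge\mathrm{KL}(\tilde Q\Vert\tilde Q')\ge\mathbb E_{\tilde Q}[g]-\mathbb E_{\tilde Q'}[r-1],$$
whereas $\Phi=\mathbb E_Q[g]-\mathbb E_{Q'}[r-1]$. Put $a(k)=\mathbb E_{Q^k}[g]-\mathbb E_{Q'^k}[b]$, and let $\mathbb E'$ refer to the joint law of $(W,S,K)$ under $Q'$. By Lemma 1(i),
$$\mu(\Phi-\Phi^-)\le\mathbb E[a(K)(\mu-K)]+\mathbb E'[u(K-\mu)].\tag{4}$$
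Young's inequality gives $uV\le u\log(2+u)+e^V$. Hence, by (2) and (3),
$$\kappa\,\mathbb E'[u(K-\mu)]=\mathbb E'[uV]+3\lambda\,\mathbb E'[u]\le C\lambda\Phi+e^{-2\lambda}\le C\lambda\bar\Phi.\tag{5}$$
For the other term, consider the entire function $\Psi(z)=\mathbb E[a(K)e^{zV}]$. It satisfies
$$\kappa\,\mathbb E[a(K)(\mu-K)]=-\Psi'(0)-3\lambda\Psi(0).\tag{6}$$

*Step 2: $\Psi$ is small on $[0,1]$.* Fix $z\in[0,1]$. Let $Q_z=\mathbb E[e^{zV}Q^K]/\mathbb E[e^{zV}]$, and define $Q_z'$ likewise. Lemma 1(ii) gives $\mathrm{KL}(Q_z\Vert Q_z')\le\Phi$. Applying (A.1) to $e^{\pm b}$ and using $e^{\pm b}-1\le\pm b+b^2$, we obtain
$$\big|\mathbb E_{Q_z}[b]-\mathbb E_{Q_z'}[b]\big|\le\Phi+\mathbb E_{Q_z'}[b^2].$$
Put $v(k)=\mathbb E_{Q'^k}[b^2]+\mathbb E_{Q^k}|g-b|$. Since $\mathbb E e^{zV}\le1$ and $e^{zV}\le1+e^V$,
$$|\Psi(z)|\le\Phi+\mathbb E[v(K)e^{zV}]\le\Phi+\mathbb E[v(K)]+\mathbb E[v(K)e^V].$$
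By (3), $\mathbb E[v(K)]\le C\Phi$. Moreover, $\mathbb E_Q[g_-^2]\le\sup_{0<r\le1}r\log^2r\le1$. Together with the hypothesis on $g_+$, this shows that $v(K)$ and $a(K)$ have $L^2$ norms at most $3+\Gamma$. Cauchy–Schwarz and (2) then give $\mathbb E[v(K)e^V]\le(3+\Gamma)e^{-\lambda}$. Therefore
$$\max_{0\le z\le1}|\Psi(z)|\le C\bar\Phi.\tag{7}$$

*Step 3: Markov's inequality.* For complex $|z|\le2$, Cauchy–Schwarz and (2) give $|\Psi(z)|\le(3+\Gamma)e^{14\lambda}$. By Cauchy's estimates, the Taylor polynomial of $\Psi$ at $0$ of degree $d=\lceil22\lambda\rceil$ approximates $\Psi$ on $[0,1]$ within
$$(3+\Gamma)e^{14\lambda}2^{-d}\le(3+\Gamma)e^{-\lambda}.$$
By (7), this polynomial is bounded by $C\bar\Phi$ on $[0,1]$. Markov's inequality (A.3) yields $|\Psi'(0)|\le C\lambda^2\bar\Phi$. Combining this with (4)–(7), we conclude that
$$\Phi-\Phi^-\le\frac{C\lambda^2\bar\Phi}{\kappa\mu}=C\lambda\kappa\bar\Phi.\qquad∎$$

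### 4.2 A sharp PAC-Bayes bound for meta-learning

From now on, let
$$\varepsilon=\min\Big\{1,\ \frac{C_1\,(1+\log(T+1))^{3/2}}{\sqrt{\delta N}}\Big\}.$$

**Theorem 4.** *Let $(f_\pi)_{\pi\in\mathcal M}$ be any family of within-task algorithms, and let $\Lambda$ be any distribution on $\mathcal M$. Under Assumption 2, there is a meta-learner $\hat f$ such that, in every environment satisfying Assumption 1,*
$$\mathcal E(\hat f)\le\inf_{\Pi}\Big\{\mathbb E_{\pi\sim\Pi}[\mathcal E(\pi)]+\frac{2\varepsilon}{\eta}\cdot\frac{\mathrm{KL}(\Pi\Vert\Lambda)+1}{T+1}\Big\},\tag{8}$$
*where the infimum is over all distributions on $\mathcal M$. If instead of Assumption 2 the loss takes values in $[0,1]$, then for each $\eta>0$ some meta-learner satisfies (8) with an additional term $\eta/8$.*

The proof is in Appendix C. The benchmark in (8) is the true risk of the candidates, with constant one. As the candidates are arbitrary, they may be variational approximations of (1) over any family.

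The meta-learner of Theorem 4 is obtained by convex duality, and we do not claim that it is efficient. In a well-specified model it can be replaced by an explicit learned prior.

Take the logarithmic loss, conditional distributions $\varphi_\theta(\cdot\mid x)\ge\delta\nu$, and $\alpha=1$ in (1). We say that an environment is *generated by $\pi^*$* if each task draws $\theta\sim\pi^*$, draws its input distribution independently of $\theta$, and has labels distributed as $\varphi_\theta(\cdot\mid x)$. For countable $\mathcal M$, define
$$\hat\Pi_t(\pi)\propto\Lambda(\pi)\prod_{s\le t}\int\prod_{i\le N}\varphi_\theta(Y_{s,i}\mid X_{s,i})\,\pi(d\theta),\qquad\hat\pi_t=\sum_{\pi\in\mathcal M}\hat\Pi_t(\pi)\,\pi.$$
The distribution $\hat\Pi_t$ is the meta-level Gibbs posterior of Riou et al. (2023), with their parameter $\beta$ set to the sample size.

**Theorem 5.** *Let $\hat\pi=\hat\pi_t$ with $t$ uniform on $\{0,\dots,T\}$. In every environment generated by some $\pi^*\in\mathcal M$,*
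$$\mathbb E[\mathcal E(\hat\pi)]\le\mathcal E(\pi^*)+2\varepsilon\,\frac{\log(1/\Lambda(\pi^*))+1}{T+1}.$$

The proof is also in Appendix C.

**Remark 6.** If $\varepsilon\le1/2$, the last label of each training task is not needed. Indeed, Theorem 3 with $\lambda=1+\log(T+1)$ rearranges to $\Phi-\Phi^-\le2\varepsilon(\Phi^-+(1+\Gamma)e^{-\lambda})$. Both proofs then apply with $D_1,\dots,D_T$ in place of $S_1,\dots,S_T$ and $2\varepsilon$ in place of $\varepsilon$. When the input distribution is known, every task thus needs only $n$ observations.

### 4.3 Concurrent priors: the minimax cost

**Theorem 7.** *Consider binary labels and either the square or the logarithmic loss. Let $\delta n\ge C$ and $2\le M\le2^{T+1}$. There are a set $\mathcal X$, a model $(\varphi_\theta)$ and $M$ priors with the following property. For every meta-learner $\hat f$, there is an environment, generated by one of these priors $\pi^*$ and satisfying Assumption 1, in which*
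$$\mathcal E(\hat f)-\mathcal E(\pi^*)\ge c\,\frac{\log M}{T+1}\min\bigg\{1,\ \frac{1}{\sqrt{\delta n}}\log^{3/2}\frac{2(T+1)}{\log_2M}\bigg\}.$$
*Here $f_{\pi^*}$ is the Bayes predictor of $\pi^*$.*

The proof is in Appendix D. In the hard tasks, the label is a noisy copy of one of many input coordinates. The priors differ only in the distribution of the noise rate.

Let $\mathfrak C(n,T,M,\delta)$ be the minimax cost over environments satisfying Assumption 1, for the worst choice of $\mathcal X$ and of $M$ algorithms. Theorems 4 and 7 together give the following.

**Corollary 8.** *For binary labels, the square or logarithmic loss, $\delta n\ge C$ and $2\le M\le2^{\sqrt{T+1}}$,*
$$\mathfrak C(n,T,M,\delta)\asymp\frac{\log M}{T+1}\min\Big\{1,\ \frac{\log^{3/2}(T+2)}{\sqrt{\delta n}}\Big\},$$
*with universal constants.*

Arbitrary algorithms in arbitrary noisy environments are therefore no harder than exact posteriors in well-specified ones, and the learned prior of Theorem 5 is minimax optimal. Taking $\delta n$ constant shows that, without Assumption 1, the cost $(\log M)/T$ cannot be improved for any large $n$.

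## 5. Applications of Theorem 4

### 5.1 Learning Discrete Priors

Let $\Theta$ be finite, and let $\pi_A$ be uniform on a nonempty set $A\subseteq\Theta$. Following Riou et al. (2023), choose $\Lambda(\pi_A)\ge2^{-|A|}/\binom{|\Theta|}{|A|}$. Taking Dirac masses for $\Pi$ in (8) gives the next result.

**Proposition 9.** *Under Assumptions 1 and 2, some meta-learner satisfies*
$$\mathcal E(\hat f)\le\min_A\Big\{\mathcal E(\pi_A)+\frac{2\varepsilon}{\eta(T+1)}\Big(|A|\log\frac{2e|\Theta|}{|A|}+1\Big)\Big\}.$$

### 5.2 Learning Gaussian Priors and their Mixtures

**Proposition 10.** *Let the priors $(\pi_u)_{u\in[0,1]^p}$ satisfy $|\log(d\pi_u/d\pi_{u'})|\le L\|u-u'\|_\infty$, and consider the predictors (1) with any $\alpha$. Under Assumptions 1 and 2, some meta-learner satisfies*
$$\mathcal E(\hat f)\le\inf_u\mathcal E(\pi_u)+\frac{2\varepsilon}{\eta(T+1)}\Big(p\log\big(1+LN(T+1)\big)+2\Big).$$

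**Proof.** Put $\zeta=1/(N(T+1))$, and let $\Lambda$ be uniform on a grid of mesh $\zeta/L$. Each $u$ has a grid point $u'$ with $\rho(\pi_{u'},\alpha)\ge e^{-2\zeta}\rho(\pi_u,\alpha)$. Hence $f_{\pi_{u'}}(D)=e^{-2\zeta}f_{\pi_u}(D)+(1-e^{-2\zeta})a$ for some $a\in\mathcal A$. Exp-concavity gives $\mathcal E(\pi_{u'})\le\mathcal E(\pi_u)+2\zeta/\eta$. Now apply (8) and use $\varepsilon\ge1/N$. ∎

This covers mixtures of $k$ diagonal Gaussians restricted to a ball of $\mathbb R^d$, with bounded means, log-variances and log-weights. For fixed $\delta$ and $\eta$, their cost is at most of order $kd/(T\sqrt n)$, up to logarithmic factors.

### 5.3 Losses without Curvature

**Proposition 11.** *(a) Under Assumption 1, for a loss with values in $[0,1]$ and $M$ algorithms, some meta-learner has cost at most $\sqrt{\varepsilon(\log M+1)/(T+1)}$.*

*(b) For the randomized 0–1 loss $\ell(y,a)=(1-ya)/2$, there are a set $\mathcal X$ and two priors such that every meta-learner has cost at least $c/\sqrt{N(T+1)}$ in some environment. All tasks of this environment satisfy Assumption 1 with $\delta=1/2$ and Bernstein's condition with constant $2$.*

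**Proof.** For (a), optimize $\eta$ in Theorem 4.

For (b), let $\Theta=\{-1,1\}^{\mathcal X}$, and let the two priors be the Dirac masses at the constant classifiers. Inputs are uniform. In the environment of sign $s$, a task draws the values $\theta(x)$ independently with mean $s\Delta$, where $\Delta=(2N(T+1))^{-1/2}$. Its labels equal $\theta(x)$, flipped with probability $1/4$. The excess risk of a classifier is half its probability of disagreeing with $\theta$, which gives Bernstein's condition.

As $|\mathcal X|\to\infty$, all inputs are distinct with probability tending to one. On this event the labels are independent with mean $s\Delta/2$. The two environments are then at divergence at most $N(T+1)\Delta^2=1/2$, hence at total variation at most $1/2$. For one value of $s$, the predicted label differs from $s$ with probability at least $1/4$. This costs at least $\Delta/8-o(1)$. ∎

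Bernstein's condition therefore does not give a fast rate for the true meta-risk, even when it holds both within tasks and for the free energy.

## 6. Discussion

**Sharp oracle inequalities.** Progressive mixtures (Yang, 2000; Catoni, 2004), applied with one held-out label per task, give the bound $(\log M)/T$. General oracle inequalities for cross-validation compare with candidates trained on fewer observations (van der Vaart et al., 2006). Comparisons at the full sample size are known under additional structure, such as stability (Lecué and Mitchell, 2012) or least-squares projections with Gaussian noise (Leung and Barron, 2006). Theorem 4 places no condition on the candidates.

**Comparison to Riou et al. (2023).** That paper is our starting point, and (8) follows the form of its main bound. Our benchmark is the true risk with constant one, and our meta-level term is smaller by a factor of order $\varepsilon$. In exchange we assume label noise and exp-concavity, which Theorem 7 and Proposition 11 show cannot simply be dropped. Theorem 4 covers variational learners, but it does not analyze the particular estimator $\hat\Pi(\mathcal F)$ in that paper's open question.

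**Comparison to Baxter (1997) and Jeon et al. (2024).** The chain rule used in these works bounds the sum of the costs over sample sizes $0,\dots,n$ by $(\log M)/T$. Our results determine how much of this sum can fall on a single sample size. Accordingly, the hard priors of Theorem 7 depend on $n$.

**Comparison to Jiang and Zhang (2009) and Polyanskiy and Wu (2021).** In empirical Bayes, Jiang and Zhang bound the regret by the squared Hellinger distance between marginals, up to logarithms, using higher derivatives of Gaussian mixtures. Polyanskiy and Wu prove that logarithmic factors are necessary, by perturbing a prior in directions that are hard to detect. Those results concern scalar Gaussian or Poisson models. Theorem 3 is an inequality of the same kind that holds for every noisy exchangeable model.

**Origin of the tools.** Hiding an artificial observation among noisy ones is the privacy blanket idea of Balle et al. (2019), and it is related to sample amplification (Axelrod et al., 2020). The passage from minimax regret to mutual information follows the scheme of Lattimore and Szepesvári (2019). The update in Section 3.2 is the fixed-share rule of Herbster and Warmuth (1998). Our lower bounds use the decoding window of width $\sqrt n$ of random codes (Polyanskiy et al., 2010).

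## 7. Conclusion and open problems

We determined the minimax cost of learning the prior for the square and logarithmic losses, including its logarithmic factor. Two questions remain open. The first is whether an efficient procedure attains (8) in misspecified environments when $T$ is large. The second is the dependence on $n$ for losses without curvature, which Proposition 11 places between $n^{-1/2}$ and $n^{-1/4}$.

## Appendix A. Some Useful Formulas

**Donsker–Varadhan inequality.** For a function $u\ge0$,
$$\mathbb E_Q[\log u]\le\mathrm{KL}(Q\Vert Q')+\log\mathbb E_{Q'}[u]\le\mathrm{KL}(Q\Vert Q')+\mathbb E_{Q'}[u-1].\tag{A.1}$$

**Binomial laws.** If $K$ is binomial with mean $\mu$ and $-1\le z\le1$, then
$$\mathbb E\,e^{z(K-\mu)}\le e^{\mu(e^z-1-z)}\le e^{\mu z^2}.\tag{A.2}$$
Also, $\Pr(K\ge\lfloor\mu\rfloor)\ge1/2$. If the standard deviation $\sigma$ of $K$ exceeds a universal constant, then all atoms of $K$ are at most $C/\sigma$, and those within $3\sigma$ of the mean are at least $c/\sigma$.

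**Markov's inequality** (see Borwein and Erdélyi, 1995). A real polynomial $q$ of degree at most $d$ satisfies
$$|q'(0)|\le2d^2\max_{[0,1]}|q|.\tag{A.3}$$

**Systems of convex inequalities** (Rockafellar, 1970, Theorem 21.3). Let $(F_\omega)$ be continuous convex functions on a compact convex subset of a Euclidean space. If every finite convex combination of them is nonpositive at some point, then all of them are nonpositive at a common point.

## Appendix B. Proof of Proposition 2

**Part (a).** Fix $j$. Let $u_h(s)$ be the expected value of $\log w(j)$ after processing $S^{(h-1)},\dots,S^{(0)}$, given $S^{(0)}=s$. Then $u_0=-\log M$ and $-\log(JM)\le u_h\le0$.

Given $H=h$, let $w$ be the weights used for prediction, and let $w^+$ result from processing $S^{(0)}$ as well. By exp-concavity,
$$\eta\big[\ell(Y_N,\hat f)-\ell(Y_N,f_j(D))\big]\le\log w^+(j)-\log w(j)-\log(1-1/J).$$
The right-hand side has mean at most $\mathbb E u_{h+1}(S^{(0)})-\mathbb E u_h(S^{(1)})+2/J$.

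By Lemma 1(i), the total variation between $S^{(0)}$ and $S^{(1)}$ is at most $\frac12\mathbb E|K/\mu-1|\le1/(2\sqrt\mu)$. Replacing $S^{(1)}$ by $S^{(0)}$ therefore costs at most $\log(JM)/(2\sqrt\mu)$. The average over $h$ then telescopes, and
$$\eta\big[\mathcal E(\hat f)-\mathcal E(j)\big]\le\frac{\log M+2}{J}+\frac{\log(JM)}{2\sqrt\mu}.$$
Since $J\ge\sqrt\mu$, this proves (a).

**Part (b).** Theorem 7 with two priors and $T=0$ covers bounded $M$. We may therefore assume $C\le M\le e^{\sqrt n}$, repeating candidates if $M$ is larger.

Put $L(k)=(3/2)^n3^{-k}$, $k^*=\lfloor n/4\rfloor$ and $L^*=L(k^*)$. Then $L^*\ge e^{n/8}\ge M$. Let $G=\lceil32L^*/(M-1)\rceil$.

Inputs are uniform on $\{-1,1\}^{MG}$, and the coordinates are split into $M$ blocks of size $G$. In environment $j$, a task picks a uniform coordinate $i^*$ of block $j$. Its label is that coordinate, flipped with probability $1/4$. Let $f_j$ be the Bayes predictor of environment $j$.

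For any prior on $i^*$, the Bayes predictor is $\frac12\sum_iw_ix^{(i)}$, where $w$ is the posterior. Its risk is $1-\frac14\mathbb E\sum_iw_i^2=1-\frac14\mathbb E w_{i^*}$. For uniform $j$, every learner therefore has average cost at least
$$\frac14\,\mathbb E\Big[\frac{L(E)}{L(E)+\Sigma_1}-\frac{L(E)}{L(E)+\Sigma_1+\Sigma_2}\Big].$$
Here $E\sim\mathrm{Bin}(n,1/4)$, and $\Sigma_1,\Sigma_2$ are sums of $G-1$ and $(M-1)G$ copies of the mean-one variable $L(\mathrm{Bin}(n,1/2))$. All these variables are independent.

With probability at least $1/2$, we have $\Sigma_1\le2G$. The terms of $\Sigma_2$ that do not exceed $L^*$ have total mean $(M-1)G\Pr(E\ge k^*)\ge16L^*$, and total variance at most $L^*$ times this mean. By Chebyshev's inequality, $\Sigma_2\ge8L^*$ with probability at least $3/4$. Finally, $G\le L(E)\le L^*$ whenever $0\le E-k^*\le\log_3((M-1)/64)$, an event of probability at least $c(\log M)/\sqrt n$.

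The bracket is always nonnegative, and on these three events it is at least $1/3-1/9$. ∎

## Appendix C. Proofs of Theorems 4 and 5

Throughout, $\lambda=1+\log(T+1)$ and $\mathcal H_t=(S_1,\dots,S_t)$.

### C.1 Proof of Theorem 4

Meta-learners form a compact convex set in finite dimension. Consider the pairs $\omega=(\mathcal P,\Pi)$ such that $\mathcal P$ satisfies Assumption 1 and $\mathrm{KL}(\Pi\Vert\Lambda)<\infty$. Each pair defines, through (8), a continuous convex constraint on $\hat f$. By the last result of Appendix A, it suffices to satisfy these constraints on average, for a random $\omega$ with an arbitrary finitely supported law.

Given $\omega$, draw $\pi\sim\Pi$, and independently draw the samples from $\mathcal P$. The mutual information $\mathcal I=I(\pi;\omega)$ is at most $\mathbb E\,\mathrm{KL}(\Pi\Vert\Lambda)$. Define
$$\hat f_t=\mathbb E\big[f_\pi(D_{T+1})\mid\mathcal H_t,D_{T+1}\big],\qquad\hat f=\frac1{T+1}\sum_{t=0}^T\hat f_t.$$

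To compute the risk of $\hat f_t$, we may replace $S_{T+1}$ by $S_{t+1}=(D,Y)$. Let $w$ and $w^+$ be the laws of $\pi$ given $(\mathcal H_t,D)$ and given $(\mathcal H_t,D,Y)$. Exp-concavity and (A.1) give
$$\ell(Y,\hat f_t)\le-\frac1\eta\log\mathbb E_{w}\big[e^{-\eta\ell(Y,f_\pi(D))}\big]\le\mathbb E_{w^+}[\ell(Y,f_\pi(D))]+\frac{\mathrm{KL}(w^+\Vert w)}\eta.$$
For a convex loss with values in $[0,1]$, Hoeffding's lemma gives the first inequality with an additional $\eta/8$. Taking expectations and averaging over $t$, it remains to show that
$$\sum_{t=0}^TI(\pi;Y_{t+1,N}\mid\mathcal H_t,D_{t+1})\le2\varepsilon(\mathcal I+1).\tag{9}$$

Condition on $\mathcal H_t$. Let $Q$ be the law of $(\pi,S_{t+1})$, and let $Q'$ be the product of its marginals. Both are noisy exchangeable, with $W=\pi$. Write $\Phi_t,\Phi_t^-$ for the divergences in Theorem 3. The $t$-th term of (9) is $\mathbb E[\Phi_t-\Phi_t^-]$, and the chain rule gives
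$$\sum_{t=0}^T\mathbb E[\Phi_t]=I(\pi;\mathcal H_{T+1})\le\mathcal I.$$

To bound $\Gamma$, let $\mathcal I_t$ be the mutual information between $\pi$ and $\omega$ under the conditional law given $\mathcal H_t$. Then $\mathbb E[\mathcal I_t]=\mathcal I-I(\pi;\mathcal H_t)\le\mathcal I$.

Since $K$ is independent of $(\pi,\omega)$, the law $Q'^k$ is the product of the marginals of $Q^k$. Data processing gives $\mathrm{KL}(Q^k\Vert Q'^k)\le\mathcal I_t$. For each sample $s$ of positive probability, the ratio $r(\cdot,s)=dQ/dQ'$ has mean one under the law of $\pi$. Hence $\mathbb E_{Q'^k}[r]=1$, and (A.1) yields
$$\mathbb E_{Q^k}[g_+]\le\mathcal I_t+\log\mathbb E_{Q'^k}[\max(r,1)]\le\mathcal I_t+\log2.$$
By Theorem 3, the left-hand side of (9) is at most
$$\varepsilon\big(\mathcal I+(T+1)e^{-\lambda}(2+\mathcal I)\big)\le2\varepsilon(\mathcal I+1).\qquad∎$$

### C.2 Proof of Theorem 5

Condition on $\mathcal H_t$. Let $Q$ be the true law of $S_{t+1}$, and let $Q'$ be the law obtained by replacing $\pi^*$ with $\hat\pi_t$. Both are noisy exchangeable. The chain rule gives $\Phi_t-\Phi_t^-=\mathcal E(\hat\pi_t)-\mathcal E(\pi^*)$.

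Put $\Gamma_t=\log(1/\hat\Pi_t(\pi^*))\ge0$. By Bayes' formula, $g(S_{t+1})=\Gamma_t-\Gamma_{t+1}\le\Gamma_t$. In particular, $\mathbb E\Phi_t=\mathbb E\Gamma_t-\mathbb E\Gamma_{t+1}$. Since $\Phi_t\ge0$, it follows that $\mathbb E\Gamma_t\le\Gamma_0$ and $\sum_{t\le T}\mathbb E\Phi_t\le\Gamma_0$. Theorem 3 now gives
$$\sum_{t=0}^T\mathbb E\big[\mathcal E(\hat\pi_t)-\mathcal E(\pi^*)\big]\le\varepsilon\Big(\Gamma_0+\frac{1+\Gamma_0}e\Big)\le2\varepsilon(\Gamma_0+1).\qquad∎$$

## Appendix D. Proof of Theorem 7

We identify a distribution on $\{-1,1\}$ with its mean. The cost relative to a Bayes predictor $f$ equals $\mathbb E(\hat f-f)^2$ for the square loss. By Pinsker's inequality, it is at least half of this for the logarithmic loss. It therefore suffices to bound $\mathbb E(\hat f-f)^2$ from below.

### D.1 Two priors

Let inputs be uniform on $\{-1,1\}^G$. Under the parameter $\theta=(i,\xi)$, the label is the $i$-th coordinate of the input, flipped with probability $\xi\in[\delta/2,1/2]$.

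**Lemma 12.** *Let $\delta n\ge C$ and $\tau\ge1$. There are $G$ and two priors $\pi_\pm$ whose sample laws $Q_\pm$ and Bayes predictors $f_\pm$ satisfy $\chi^2(Q_+\Vert Q_-)\le1/(4\tau)$ and*
$$\mathcal D:=\sum_D\min\{Q_+(D),Q_-(D)\}\,\big(f_+(D)-f_-(D)\big)^2\ge\frac c\tau\min\Big\{1,\frac{\log^{3/2}(2\tau)}{\sqrt{\delta n}}\Big\}.$$

**Proof.** Put $p=\delta/2\le1/4$, $m=pN$ and $k^*=\lfloor m\rfloor$. Let $d_0$ be a large universal integer, and assume $m\ge(22d_0)^3$. Define
$$d=\max\Big\{d_0,\Big\lfloor\min\Big(\frac{\log\tau}{10},\frac{m^{1/3}}{22}\Big)\Big\rfloor\Big\},\qquad s=\frac1{\sqrt{md}},\qquad w=\frac1{d^2s},\qquad\gamma=d^{-3/2}.$$
Then $w=\gamma\sqrt m\ge100$, $ds\le1$ and $4d\le N/8$.

*Step 1: a peaked polynomial.* Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and put
$$q(v)=v\,\frac{1-\mathsf T_d(2v-1)}{2d^2(1-v)}=\sum_{j=1}^dq_jv^j,\qquad h(k)=q\big(e^{s(k-k^*)}\big).$$
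The absolute values of the coefficients of $\mathsf T_d(2v-1)$ sum to $\mathsf T_d(3)\le6^d$. Division by $1-v$ takes partial sums of coefficients, so $\sum_j|q_j|\le6^d$. We claim that $h\ge0$, that $h(k^*)=1$, and that for integers $u\ge1$,
$$h(k^*-u)\le\min(1,w/u),\qquad h(k^*+u)\le e^{u/4}.\tag{10}$$

For $v=\cos^2\beta$, we have $q(v)=v\,\big(\frac{\sin d\beta}{d\sin\beta}\big)^2\le\min\big(1,\frac{v}{d^2(1-v)}\big)$. Taking $v=e^{-su}$ gives the first bound, and $\beta\to0$ gives $h(k^*)=1$.

For $v=\cosh^2\beta=e^{su}$ with $\beta>0$, we have $q(v)=v\,\big(\frac{\sinh d\beta}{d\sinh\beta}\big)^2\le e^{2d\beta}$. Also $e^\beta=e^{su/2}(1+\sqrt{1-e^{-su}})$, so $\beta\le su/2+\sqrt{su}$. Hence $2d\beta\le u/w+2\sqrt{u/w}\le u/4$, which gives the second bound.

*Step 2: the priors.* Let $\bar Q$ be the uniform law on samples, with expectation $\bar{\mathbb E}$. Let $E_i$ count the disagreements between coordinate $i$ and the $N$ labels. Under $\bar Q$, the $E_i$ are independent $\mathrm{Bin}(N,1/2)$ variables. The sample law of $(i,\xi)$ has density $L_\xi(E_i)$ with respect to $\bar Q$, where
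$$L_\xi(k)=2^N\xi^k(1-\xi)^{N-k}.$$
Write $L=L_p$ and $L^*=L(k^*)$. Since $k^*\le pN$, Pinsker's inequality gives $L^*\ge e^{N/8}$. Take $G=\lceil16L^*\rceil$, so that $\omega:=L^*/G\in[1/32,1/16]$.

For $1\le j\le d$, define $\xi_j\in[p,1/2)$ by $\frac{\xi_j}{1-\xi_j}=e^{js}\frac p{1-p}$. Then
$$L_{\xi_j}(k)=L(k)\,e^{js(k-k^*)}/z_j,\qquad z_j=\mathbb E\,e^{js(\mathrm{Bin}(N,p)-k^*)}.$$
Jensen's inequality and (A.2) give $1\le z_j\le e^{1+d}$. The signed measure $\sigma=\sum_jq_jz_j\delta_{\xi_j}$ therefore satisfies
$$\int L_\xi(k)\,\sigma(d\xi)=L(k)h(k),\qquad\|\sigma\|\le e^{4d}\le L^*,$$
where $\|\cdot\|$ is the total variation norm.

Put $\Delta^2=c_1/(\gamma\tau)$ for a small universal constant $c_1$. Then $\Delta^2\|\sigma\|^2\le c_1e^{10d}/\tau\le c_1e^{10d_0}$, so we can ensure $\Delta\|\sigma\|\le1/4$. Let $\sigma_\pm$ be the positive and negative parts of $\sigma$. Under $\pi_\pm$, the index $i$ is uniform and, independently,
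$$\xi\sim\tfrac14\delta_p+\Delta\sigma_\pm+\big(\tfrac34-\Delta\|\sigma_\pm\|\big)\delta_{1/2}.$$

Let $L_\pm(k)$ be the mean of $L_\xi(k)$ under this law. The density of $Q_\pm$ is $Z_\pm=G^{-1}\sum_iL_\pm(E_i)$. Since $L_{1/2}\equiv1$,
$$Z_\pm\ge\frac12+\frac1{4G}\sum_iL(E_i),\qquad Z_+-Z_-=\Delta U,\qquad U=\frac1G\sum_i\big[(Lh)(E_i)-\bar h\big].$$
Here $\bar h=\bar{\mathbb E}[(Lh)(E_1)]$ is the total mass of $\sigma$.

*Step 3: the sample laws are close.* Let $\beta_k=\bar Q(E_1=k)L(k)$. These are the atoms of $\mathrm{Bin}(N,p)$, so $\beta_k\le C/\sqrt m$. By (10), $\sum_{k\le k^*}\beta_kh(k)^2\le Cw/\sqrt m=C\gamma$.

Write $U=U_1-\bar{\mathbb E}U_1+U_2$, where $U_1=G^{-1}\sum_i(Lh)(E_i)\mathbf 1\{E_i\le k^*\}$ and $U_2$ is the centered contribution of the terms with $E_i>k^*$. Cauchy–Schwarz and the lower bound on $Z_-$ give
$$(\bar{\mathbb E}U_1)^2\le C\gamma,\qquad\bar{\mathbb E}\big[U_1^2/Z_-\big]\le4\sum_{k\le k^*}\beta_kh(k)^2\le C\gamma.$$
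Since $L(k^*+u)\le3^{-u}L^*$, independence and (10) give
$$\bar{\mathbb E}U_2^2\le\frac1G\sum_{k>k^*}\beta_kL(k)h(k)^2\le\frac C{\sqrt m}\sum_{u\ge1}3^{-u}e^{u/2}\le C\gamma.$$
Thus $\chi^2(Q_+\Vert Q_-)=\Delta^2\,\bar{\mathbb E}[U^2/Z_-]\le Cc_1/\tau$, which is at most $1/(4\tau)$ for small $c_1$. The same estimates give $\bar{\mathbb E}|U|\le C\sqrt\gamma$, also when the term $i=1$ is omitted.

*Step 4: the predictors are far apart.* Let $E_i'$ count the disagreements among the first $n$ labels, and let $Z_\pm',U'$ be the averages of $Z_\pm,U$ over the last label. These averages depend only on $(E_i')_i$, and $Z'_\pm$ is the density of $D$. At a query $x$,
$$f_\pm=\sum_i\frac{V_{\pm,i}}{Z_\pm'}\,x^{(i)},\qquad V_{\pm,i}=\frac{L_\pm(E_i')-L_\pm(E_i'+1)}{2G}.$$
The coordinates of $x$ are orthonormal and $Z'_\pm\ge1/2$. By symmetry,
$$\mathcal D\ge\frac G2\,\bar Q(E_1'=k^*)\ \bar{\mathbb E}\bigg[\Big(\frac{V_{+,1}}{Z_+'}-\frac{V_{-,1}}{Z_-'}\Big)^2\ \bigg|\ E_1'=k^*\bigg].\tag{11}$$
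The prefactor satisfies
$$G\,\bar Q(E_1'=k^*)=\frac{2(1-p)}\omega\Pr(\mathrm{Bin}(n,p)=k^*)\ge\frac c{\sqrt m}.$$

Now condition on $E_1'=k^*$. By (10),
$$V_{+,1}-V_{-,1}=\frac{\Delta\omega}2\Big(1-\frac p{1-p}\,h(k^*+1)\Big)\ge\frac{\Delta\omega}4.$$
The atom $\xi=1/2$ does not contribute to $V_{-,1}$. The other atoms have total mass at most $1/2$ and satisfy $L_\xi(k^*)\le L^*$. Hence $0\le V_{-,1}\le\omega/4$, and $V_{-,1}/Z'_-\le\omega/2$.

The term $i=1$ contributes at most $\omega+\|\sigma\|/G\le1/8$ to $|U'|$, and at most $1$ to $Z_+'$. The remaining terms are independent of $E_1'$. Their contribution to $U'$ has mean absolute value at most $C\sqrt\gamma$, and their contribution to $Z'_+$ has mean at most $1$.

For $d_0$ large enough, we therefore have $|U'|\le1/4$ and $Z_+'\le5$ with conditional probability at least $1/2$. On this event,
$$\frac{V_{+,1}}{Z_+'}-\frac{V_{-,1}}{Z_-'}=\frac{V_{+,1}-V_{-,1}-(V_{-,1}/Z_-')\,\Delta U'}{Z_+'}\ge\frac{\Delta\omega}{40}.$$
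Inequality (11) now gives $\mathcal D\ge c\Delta^2/\sqrt m\ge c\,d^{3/2}/(\tau\sqrt m)$. Since $d\ge c\min\{\log(2\tau),m^{1/3}\}$, the lemma follows. ∎

### D.2 Proof of Theorem 7

We use Assouad's method. Let $B=\lfloor\log_2M\rfloor$, and apply Lemma 12 with $\tau=(T+1)/B\ge1$.

Take $\mathcal X=\{1,\dots,B\}\times\{-1,1\}^G$ and $\theta=(\theta_1,\dots,\theta_B)$, where $\theta_b$ governs the labels of the inputs $(b,x)$. For $\mathbf s\in\{-,+\}^B$, put $\pi_{\mathbf s}=\bigotimes_b\pi_{s_b}$, repeating priors if necessary to obtain $M$ of them. In environment $\mathbf s$, a task draws $\theta\sim\pi_{\mathbf s}$ and an independent uniform group $b$. Its inputs are uniform on $\{b\}\times\{-1,1\}^G$. This environment is generated by $\pi_{\mathbf s}$ and satisfies Assumption 1. On group $b$, its Bayes predictor is $f_{s_b}$.

Fix $b$ and the signs other than $s_b$. Let $R_\pm$ be the two resulting laws of the training data $\mathcal H_T$. Then $\mathrm{KL}(R_+\Vert R_-)\le T/(4B\tau)\le1/4$, so $\sum\min(R_+,R_-)\ge1/2$.

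Condition on the new task belonging to group $b$. Using $(a-f_+)^2+(a-f_-)^2\ge\frac12(f_+-f_-)^2$, every meta-learner satisfies
$$\sum_{\pm}\ \sum_{\mathcal H_T,D}R_\pm(\mathcal H_T)\,Q_\pm(D)\,\big(\hat f-f_\pm(D)\big)^2\ge\frac{\mathcal D}4.$$
Averaging over $b$ and over the other signs, the mean of $\mathbb E(\hat f-f_{\pi_{\mathbf s}})^2$ over uniform $\mathbf s$ is at least $\mathcal D/8$. Lemma 12 gives the claimed bound. ∎
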